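# Sharp Limits on Inference for the Depth of a Partial Order from Rank Data observed with Mallows Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial order models treat ranked lists as noisy linear extensions of an unknown hierarchy on $n$ actors. The depth of the hierarchy is a main target of inference, and priors are tuned to be neutral about it. We determine what the lists can reveal about depth. Let $\varphi$ be the piecewise linear function with $\varphi(1/g)=1/g^2$ for $g=1,2,\dots$. Testing depth at most $\delta n$ against depth at least $\mu n$ takes a bounded number of lists if $\delta<\varphi(\mu)$, and exponentially many if $\delta>\varphi(\mu)$. The threshold is the same without noise and under Mallows noise of unknown, bounded strength. The minimax error for depth is therefore $n/8+o(n)$ for every number of lists that tends to infinity subexponentially. At smaller depths a square-root law holds: two lists locate the depth as well as any polynomial number of lists, up to constant factors.

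**Keywords:** Partial Order, Depth, Linear Extensions, Mallows Noise, Minimax Risk, Chain Polytope

## 1. Introduction

Most models for rank data are built around total orders, and for these we know how much data is needed. At a fixed noise level, $O(\log n)$ lists determine the central ranking of a Mallows (1957) model on $n$ actors (Braverman and Mossel, 2009). The same holds for mixtures with boundedly many components and weights bounded below (Mao and Wu, 2022).

Partial order models allow actors to be incomparable. They treat each list as a random linear extension of the unknown order (Mannila and Meek, 2000; Nicholls and Muir Watt, 2011). Applications include medieval witness lists (Nicholls et al., 2025) and the traces of software agents (Li et al., 2026a). Jiang and Nicholls (2024) add ties and Mallows noise, and prove posterior consistency for noise-free lists when $n$ is fixed. These models are mixtures with as many as $n!$ components, so the theory above does not cover them.

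The *depth* of an order, the size of its longest chain, has a special place in this literature. Hypotheses about a hierarchy often concern its depth. For this reason Jiang and Nicholls (2024) and Li et al. (2026b) choose priors that are nearly flat in depth, leaving the data to decide. We ask how far the data can decide, and give three answers.

1. There is an exact threshold for testing hypotheses about relative depth. On one side a bounded number of lists is enough, and on the other exponentially many are needed (Theorem 1).
2. For $D_0\ge100\log n$, two lists distinguish depth $D_0$ from depth $C\sqrt{nD_0}$. Distinguishing it from depth $c\sqrt{nD_0}$ takes $e^{\Omega(D_0)}$ lists (Theorem 2).
3. The minimax error for depth is asymptotically $n/8$, and no prior reduces it (Corollary 1).

The closest earlier work we know is by Aires and Kahn (2025). They show that disjoint antichains whose squared sizes sum to much more than $n$ contain a pair that appears in each order with probability about $1/e$ or more. This already gives the scale $\sqrt{nD}$ for sequences whose order is almost fixed in a partial order of depth $D$. Their Example 11.1 shows that the scale $\sqrt n$ is right for one antichain, and is a precedent for our constructions. The new elements here are the exact threshold, the exponential bounds that make boundedly many lists sufficient, the treatment of noise, and the statistical conclusions. Our main tool is the chain polytope of Stanley (1986), whose volume Kahn and Kim (1995) also used to count extensions.

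Section 2 gives the observation model. Section 3 constructs shallow orders that imitate deep ones, and Section 4 shows that these constructions are extremal. Section 5 derives the theorems. Longer proofs are in the appendices.

### 1.1 Motivation

Consider a hierarchy with two unrelated branches. In the first, a chain of $r$ officers stands above $r+s$ soldiers of equal status. In the second, a council of $r+s$ equals stands above a chain of $r$ clerks. There are $n=4r+2s$ actors and the depth is $r+1$.

A random list interleaves the two branches evenly. The officers therefore come in its first half and the clerks in its second. In fact every officer precedes every clerk with probability at least $1-2e^{-s^2/n}$ (see Appendix A).

Now add the relation that the last officer outranks the first clerk. The depth becomes $2r$, while the distribution of the lists barely changes. If $s$ is a small multiple of $n$, it takes exponentially many lists to tell a depth near $n/4$ from a depth near $n/2$. We will show that no hierarchy hides a larger difference.

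### 1.2 Partial orders

Let $\mathcal H_{[n]}$ be the set of partial orders on $[n]=\{1,\dots,n\}$. For $h\in\mathcal H_{[n]}$ we write $u\succ_h v$ if $u$ outranks $v$, and $u\,\|_h\,v$ if they are incomparable. The depth is $D(h)$. A *list* is an ordering of all the actors. It is a *linear extension* of $h$ if $u$ precedes $v$ whenever $u\succ_h v$. The set of linear extensions is $\mathcal L[h]$, and $L(h)=|\mathcal L[h]|$.

A *sequence* $\sigma=(v_1,\dots,v_m)$ consists of distinct actors. We write $\sigma\subset l$ if the list $l$ has these actors in this order, and put
$$P_h(\sigma)=\frac{|\{l\in\mathcal L[h]:\sigma\subset l\}|}{L(h)}.$$
A *run* of $\sigma$ is a maximal stretch $v_i\succ_h v_{i+1}\succ_h\dots\succ_h v_j$, possibly a single actor. If $P_h(\sigma)>0$, let $h+\sigma$ be the order generated by $h$ and $v_1\succ\dots\succ v_m$. Its depth is at least $m$, and its linear extensions are those of $h$ that contain $\sigma$.

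The *chain polytope* of $h$ is
$$\mathcal C(h)=\Big\{x\in[0,\infty)^n:\ \sum_{v\in\Gamma}x_v\le1\text{ for every chain }\Gamma\text{ of }h\Big\}.$$
Stanley (1986) proved that
$$\operatorname{vol}\mathcal C(h)=L(h)/n!.\tag{1}$$

## 2. Observation Model for list data

We observe $N$ independent lists $y_1,\dots,y_N$. Each arises from a uniform draw $l_j$ from $\mathcal L[h]$ through the Mallows kernel
$$p(y\mid l)=q^{d(l,y)}/\Psi_n .$$
Here $d$ is the Kendall-tau distance, $q=e^{-\theta}$ for a dispersion parameter $\theta$, and $\Psi_n$ is the normalising constant. The case $q=0$ is the noise-free model.

Throughout, $q$ is unknown and lies in $[0,q_0]$ for a fixed, known $q_0<1$. We put $\kappa=(1+q_0)/(1-q_0)$. Lists contain all the actors except in Section 5.3.

Mallows noise can be generated by repeated insertion (Doignon et al., 2004). Take the actors in the order $l$, and insert the $i$-th so that exactly $\tau_i$ of the earlier ones come after it. The $\tau_i$ are independent, with $\Pr(\tau_i=t)\propto q^t$ on $\{0,\dots,i-1\}$. Then $d(l,y)=\sum_i\tau_i$, and
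$$\Pr(\tau_i=0)\ge1-q,\qquad \Pr(\tau_i=1)\ge q(1-q)\ \ (i\ge2),\qquad \Pr(\tau_i\ge t)\le q^t.\tag{2}$$

The uniform law on $\mathcal L[h+\sigma]$ is the uniform law on $\mathcal L[h]$ conditioned on $\sigma\subset l$. Noise cannot increase total variation distance. So for every $q$, the laws of $N$ lists under these two orders satisfy
$$\mathrm{TV}\big(\Pr\nolimits_h^{N},\Pr\nolimits_{h+\sigma}^{N}\big)\le N\,(1-P_h(\sigma)).\tag{3}$$

## 3. Shallow Orders that Imitate Deep Ones

**Definition 1 (The Threshold Function).** Define $\varphi:[0,1]\to[0,1]$ by $\varphi(0)=0$ and
$$\varphi(\mu)=\frac{(2g+1)\mu-1}{g(g+1)}\qquad\text{for }\frac1{g+1}\le\mu\le\frac1g,\quad g=1,2,\dots$$

This is the linear interpolation of $\mu^2$ at the points $1/g$. It is increasing, has slope at most $3/2$, and satisfies $\mu^2\le\varphi(\mu)\le\mu$. The example in Section 1.1 corresponds to $\varphi(1/2)=1/4$. Using $g$ branches gives the other corners of $\varphi$, and nesting the example inside itself gives small depths.

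**Proposition 1.**

*(a) Let $0<\delta<\mu<1$ with $\delta>\varphi(\mu)$. There is $c>0$ such that, for all large $n$, some $h\in\mathcal H_{[n]}$ with $D(h)\le\delta n$ has a sequence $\sigma$ of length at least $\mu n$ with $P_h(\sigma)\ge1-e^{-cn}$.*

*(b) Let $D_0$ be a positive integer with $100\log n\le D_0\le n/5$. Some $h\in\mathcal H_{[n]}$ with $D(h)\le D_0$ has a sequence $\sigma$ of length at least $\sqrt{nD_0}/7$ with $P_h(\sigma)\ge1-e^{-D_0/50}$.*

Proof: see Appendix A.

## 4. Bounds on Depth from Few Lists

### 4.1 Two lists

Two uniform random permutations are unlikely to share a sequence much longer than $e\sqrt n$ (Hammersley, 1972). The next result extends this bound to every partial order.

**Proposition 2.** *Let $G$ be the length of the longest sequence contained in both $y_1$ and $y_2$. For every $h\in\mathcal H_{[n]}$ and $q\le q_0$, writing $D=D(h)$,*
$$\Pr\big(G\ge3\sqrt{\kappa nD}\big)\le e^{-\sqrt n/2},\qquad \Pr\big(G\le\tfrac12(1-q_0)^2D\big)\le e^{-(1-q_0)^2D/8}.$$

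Proof: see Appendix B.

### 4.2 A sharp inequality for linear extensions

The exact threshold comes from the following converse to Proposition 1(a).

**Proposition 3.** *Let $0<\varepsilon\le1$ and $h\in\mathcal H_{[n]}$. Let $\sigma$ be a sequence of length $m$ with at most $\varepsilon^2n/800$ runs. If $D(h)\le n\varphi(m/n)-\varepsilon n$, then*
$$P_h(\sigma)\le e^{-\varepsilon^2n/256}.$$

Proof: see Appendix C.

The proof stretches $\mathcal C(h+\sigma)$ in the coordinates of $\sigma$. These coordinates sum to at most one, so a small stretch multiplies the volume by a large factor. Because $h$ has only short chains, the stretched set still fits inside a slight dilation of $\mathcal C(h)$. The gain in volume exceeds the cost of the dilation when $D(h)/n<\varphi(m/n)$.

### 4.3 An interval for the depth

To use Proposition 3 we must rule out sequences with many runs. Most consecutive actors of a long sequence lie close together in the lists. If such a pair is incomparable, it is reversed more often than noise alone would explain, and we can detect this without knowing $q$.

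**Proposition 4.** *For every $q_0<1$ and $0<\varepsilon<1$ there is $N_0$ with the following property. For all large $n$ there is a statistic $M\in[0,n]$ of $N_0$ lists such that, for every $h\in\mathcal H_{[n]}$ and $q\le q_0$,*
$$\Pr\big(n\varphi(M/n)-\varepsilon n\le D(h)\le M+\varepsilon n\big)\ge1-\varepsilon .$$
*If $q_0=0$, then $M$ may be taken to be the depth of the intersection order of any $N\ge N_0$ lists.*

Proof: see Appendix D.

The intersection order consists of the relations shown by every list. It is the noise-free maximum likelihood estimator (Beerenwinkel et al., 2007; Jiang and Nicholls, 2024). Its depth can be computed in polynomial time, without counting linear extensions.

## 5. Inference for Depth

### 5.1 Testing hypotheses about depth

Error probabilities below are worst-case over each hypothesis. The upper bounds are uniform in $q\le q_0$. The lower bounds hold for every $q$, even when it is known.

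**Theorem 1.** *Fix $0<\delta<\mu\le1$, and consider testing $D(h)\le\delta n$ against $D(h)\ge\mu n$.*

*(a) If $\delta<\varphi(\mu)$, then for every $\alpha>0$ a number of lists independent of $n$ suffices to make both error probabilities at most $\alpha$, for all large $n$.*

*(b) If $\delta>\varphi(\mu)$, there is $c>0$ such that, for all large $n$, every test using at most $e^{cn}$ lists has error probabilities summing to at least $1-e^{-cn}$.*

*Proof.* For (a), take $\varepsilon\le\alpha$ with $5\varepsilon/2<\varphi(\mu)-\delta$, and reject when $M\ge(\mu-\varepsilon)n$. Suppose the event in Proposition 4 holds. If $D(h)\ge\mu n$, we reject. If we reject, then $D(h)\ge(\varphi(\mu)-5\varepsilon/2)n>\delta n$. Part (b) follows from Proposition 1(a) and (3), after halving $c$. ∎

**Theorem 2.** *Let $D_0$ be a positive integer with $100\log n\le D_0\le n/5$, and consider testing the hypothesis $D(h)\le D_0$.*

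*(a) Against $D(h)\ge6(1-q_0)^{-2}\sqrt{\kappa nD_0}$, two lists give error probabilities at most $e^{-\sqrt n/2}$.*

*(b) Against $D(h)\ge\sqrt{nD_0}/7$, every test using $N$ lists has error probabilities summing to at least $1-Ne^{-D_0/50}$.*

*Proof.* For (a), reject when $G\ge3\sqrt{\kappa nD_0}$ and apply Proposition 2. For (b), combine Proposition 1(b) with (3). ∎

### 5.2 Estimation and Bayesian inference

**Corollary 1.** *If $n\to\infty$, $N\to\infty$ and $\log N=o(n)$, then*
$$\frac1n\,\inf_{\hat D}\ \sup_{h\in\mathcal H_{[n]},\ q\le q_0}E\big|\hat D(y_1,\dots,y_N)-D(h)\big|\ \longrightarrow\ \frac18 .$$

*Proof.* We have $\mu-\varphi(\mu)\le\mu-\mu^2\le1/4$. By Proposition 4, the estimator $\hat D=\frac12(M+n\varphi(M/n))$ therefore has risk at most $n/8+2\varepsilon n$.

For the lower bound, apply Proposition 1(a) with $\mu=1/2$ and $\delta=1/4+\varepsilon$. The depths of $h$ and $h+\sigma$ differ by at least $(1/4-\varepsilon)n$, and the distance in (3) is $o(1)$. The risks of any estimator at these two orders thus sum to at least $(1/4-\varepsilon-o(1))n$. ∎

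The same pair of orders constrains Bayesian inference under any prior. Suppose a credible interval for depth has frequentist coverage at least $1-\alpha$ at both $h$ and $h+\sigma$. By (3), it then contains both depths with probability at least $1-2\alpha-o(1)$, and so has length at least $(1/4-\varepsilon)n$.

Without noise, the Bayes factor between the two orders equals $P_h(\sigma)^{-N}=1+o(1)$ with probability tending to one. Their posterior odds are essentially their prior odds, although one is about twice as deep as the other.

### 5.3 Incomplete lists

In applications a list often ranks only a subset $o$ of the actors, and is generated from the suborder $h[o]$. Shorter lists turn out to be more informative about depth.

**Proposition 5.** *Suppose each list includes each actor independently with probability $\nu/n$, where $1\le\nu\le n$.*

*(a) Without noise, $N\ge12\cdot2^\nu n^2\log n$ lists determine $h$ with probability at least $1-1/n$.*

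*(b) For $0<\varepsilon<1/4$ there is $c>0$ such that, for all large $n$ and all $q$, two orders whose depths differ by at least $(1/4-\varepsilon)n$ give laws for $N$ lists within total variation distance $8Ne^{-c\nu}$.*

Proof: see Appendix E.

Thus polynomially many noise-free lists determine the depth exactly when $\nu=O(\log n)$. When $\nu/\log n\to\infty$, they leave a worst-case error of at least $n/8-o(n)$. Taking $\nu=n$ in part (a) shows that the exponential order in Theorem 1(b) is correct in the noise-free model.

## 6. Conclusion and Future Work

With subexponentially many long lists, the depth of a hierarchy is only partly identified. An apparent relative depth $\mu$ places the true relative depth in $[\varphi(\mu),\mu]$. Boundedly many lists give this interval to any fixed accuracy, and in the worst case it takes exponentially many to shorten it. When the study design can be chosen, ranking small groups avoids the difficulty.

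These are worst-case results for large $n$, and our value of $N_0$ is far too large for practical use. They do not assess existing analyses of small data sets, or orders that are typical under a particular prior.

Several questions remain open. We have not found the sharp constant in Theorem 2, or the correct rate for depths below $\log n$. We do not know whether the interval in Proposition 4 can be computed in polynomial time under noise. Queue-jumping noise depends on $h$ itself, and our proofs do not cover it.

## Appendix A. Proof of Proposition 1

**The branching step.** Let $Q$ be an order on $r$ actors with a distinguished sequence, and let $g,s$ be positive integers. Put $B=g(r+s)$. For $j=1,\dots,g$, form a branch of $B$ actors by placing three parts in series:

- an antichain of size $(j-1)(r+s)$;
- a copy $Q_j$ of $Q$;
- an antichain holding the remaining actors.

Place the branches in parallel, and concatenate the distinguished sequences of $Q_1,\dots,Q_g$. The new order has $g^2(r+s)$ actors and depth at most $D(Q)+2$. Its sequence is $g$ times as long.

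Let $\eta$ and $\eta'$ be the probabilities that a uniform linear extension fails to contain the distinguished sequence, before and after this step. We claim that
$$\eta'\le g\eta+2(g-1)e^{-s^2/(2B)}.\tag{A.1}$$

A uniform extension of the new order can be drawn as follows. Draw an extension of each branch, attach $B$ sorted independent $\mathcal U[0,1]$ marks to its positions, and merge the branches by mark.

For $j<g$ put $t_j=(j(r+s)-s/2)/B$. The number of marks below $t_j$ in any branch is binomial with mean $j(r+s)-s/2$. All of $Q_j$ lies below $t_j$ if this count in branch $j$ is at least $j(r+s)-s$. All of $Q_{j+1}$ lies above $t_j$ if the count in branch $j+1$ is at most $j(r+s)$. By Hoeffding's inequality, each condition fails with probability at most $e^{-s^2/(2B)}$. This proves (A.1). The same argument with cut point $1/2$ gives the bound in Section 1.1.

Adding isolated actors changes neither the depth nor $P_h(\sigma)$. It is therefore enough to use at most $n$ actors.

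**Part (a).** Choose $\mu'\in(\mu,1)$ with $\varphi(\mu')<\delta$, and $\xi>0$ with $(1-\xi)\mu'>\mu$. By Definition 1 there are $g$ and weights $\alpha_g,\alpha_{g+1}\ge0$ summing to one such that
$$\mu'=\sum_i\alpha_i/i,\qquad\varphi(\mu')=\sum_i\alpha_i/i^2 .$$

For each $i$ with $\alpha_i>0$, apply the step with $i$ branches to a chain, distinguished in full. Use $r=\lfloor(1-\xi)\alpha_in/i^2\rfloor$ and $s=\lfloor\xi\alpha_in/i^2\rfloor$. Put the results in series and concatenate their sequences.

This uses at most $n$ actors. For large $n$, the depth is at most $\varphi(\mu')n+4\le\delta n$, and the sequence has length $(1-\xi)\mu'n-O(1)\ge\mu n$. By (A.1), the failure probability is exponentially small in $n$.

**Part (b).** Start from a chain of length $r_0=\lceil D_0/2\rceil$. Apply the step repeatedly with $g=2$, using $s=3^ir_0$ at stage $i=0,1,\dots$. After $i$ stages the order has $(5\cdot4^i-4\cdot3^i)r_0$ actors. Stop after $k$ stages, where $k\ge0$ is the largest integer with $5\cdot4^kr_0\le n$.

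The depth is at most $r_0+2k\le r_0+\log_2n\le D_0$. The sequence has length
$$2^kr_0>\sqrt{nr_0/20}\ge\sqrt{nD_0}/7.$$
At stage $i$ we have $B\le10\cdot4^ir_0$, so $s^2/(2B)\ge r_0/20$. By (A.1), the final failure probability is at most
$$2^{k+1}e^{-r_0/20}\le\sqrt n\,e^{-D_0/40}\le e^{-D_0/50}.\qquad∎$$

## Appendix B. Proof of Proposition 2

Let $\sigma$ be a sequence on a set $A$ of $m$ actors. Write $h-A$ and $y-A$ for the results of deleting $A$. We first show that
$$\Pr(\sigma\subset y)\le\kappa^m\binom nm\frac{L(h-A)}{L(h)}=\frac{\kappa^m}{m!}\,\frac{\operatorname{vol}\mathcal C(h-A)}{\operatorname{vol}\mathcal C(h)}.\tag{B.1}$$

Fix $y$ and $z\in\mathcal L[h-A]$. Build a list $l$ from $z$ by inserting the actors of $A$ one at a time, ignoring $h$. Suppose $j_0$ of the actors already present precede the new actor in $y$. Inserting it after exactly $j$ actors then creates at least $|j-j_0|$ disagreements with $y$. Since $\sum_jq^{|j-j_0|}\le\kappa$,
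$$\sum_{l:\ l-A=z}q^{d(l,y)}\le\kappa^mq^{d(z,\,y-A)}.$$
A list $y$ containing $\sigma$ is determined by $y-A$ and the positions of $A$. Summing over such $y$ and over $z$, and using $\Psi_{n-m}\le\Psi_n$, gives the inequality in (B.1). The equality is (1).

Next we use a version for sets of the deletion inequality of Edelman et al. (1989) and Sidorenko (1991). For $t>0$ and each $A$ of size $m$, consider
$$\big\{x:\ 0\le x_v<t\text{ for }v\in A,\ \ (x_v-t)_{v\notin A}\in\mathcal C(h-A)\big\}.$$
These sets are disjoint, have volumes $t^m\operatorname{vol}\mathcal C(h-A)$, and lie in $(1+tD)\mathcal C(h)$. Taking $t=m/(nD)$ gives
$$\sum_{|A|=m}\frac{\operatorname{vol}\mathcal C(h-A)}{\operatorname{vol}\mathcal C(h)}\le\frac{(1+tD)^n}{t^m}\le\Big(\frac{enD}m\Big)^m.\tag{B.2}$$

For each $A$, the probabilities $\Pr(\sigma\subset y)$ of its orderings sum to one. By (B.1), (B.2) and $m!\ge(m/e)^m$,
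$$\Pr(G\ge m)\le\sum_{|\sigma|=m}\Pr(\sigma\subset y)^2\le\sum_{|A|=m}\ \max_{\sigma\text{ on }A}\Pr(\sigma\subset y)\le\Big(\frac{e^2\kappa nD}{m^2}\Big)^m .$$
Take $m=\lceil3\sqrt{\kappa nD}\rceil$. If $m>n$ there is nothing to prove. Otherwise the bound is at most $(e^2/9)^{3\sqrt n}\le e^{-\sqrt n/2}$.

For the second claim, note that actors inserted with $\tau_i=0$ keep their relative order. Given $l_1$ and $l_2$, each actor of a longest chain has this property in both lists with probability at least $(1-q_0)^2$, independently of the others. These actors form a common sequence, so the Chernoff bound completes the proof. ∎

## Appendix C. Proof of Proposition 3

We may assume $P_h(\sigma)>0$. Put $D=D(h)$ and $g=\lfloor n/m\rfloor$. The hypothesis on $D$ says that
$$(2g+1)m-n-g(g+1)D\ge g(g+1)\varepsilon n.\tag{C.1}$$

**Blocks and weights.** Let $k$ be the number of runs, and put $b=\lceil16/\varepsilon\rceil\le17/\varepsilon$. Cut each run into *blocks* of $b$ consecutive actors, discarding fewer than $b$ actors per run. The union $A$ of the blocks has $|A|\ge m-kb$.

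Let $\lambda(v)\in\{1,\dots,D\}$ be the size of the longest chain of $h$ ending at $v$. The values of $\lambda$ along any chain are distinct. Let $a_i$ be the number of $v\in A$ with $\lambda(v)=i$. Put $f_i=1$ if $a_i\le g$, and $f_i=1+1/g$ otherwise. Define
$$X=\sum_{i=1}^Da_if_i\le2n,\qquad Y=\sum_{i=1}^Df_i^2 .$$

In both cases $2gf_ia_i-g^2f_i^2\ge(2g+1)a_i-g(g+1)$, because the difference is $g-a_i$ or $a_i-g-1$ respectively. Sum over $i$, and use $g^2X^2/n\ge2gX-n$ together with (C.1). This gives
$$X^2/n-Y\ge\varepsilon n-3kb.\tag{C.2}$$

Give each block $S$ the weight $w_S=\sum_{v\in S}f_{\lambda(v)}^2\le4b$. Then, using the Cauchy–Schwarz inequality within each block for the second bound,
$$\sum_Sw_S\le4n,\qquad\sum_S\sqrt{w_S}\ge X/\sqrt b.\tag{C.3}$$

**The weight met by a chain.** We claim that the blocks meeting any chain $\Gamma$ of $h$ have total weight at most $T=Y+8kb$.

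Since $P_h(\sigma)>0$, the actors of $\Gamma\cap A$ occur in $\sigma$ in their chain order. In each run that they meet, add all actors lying between the first and the last of them. The result $\Gamma'$ is still a chain of $h$. The blocks contained in $\Gamma'$ have total weight at most $Y$, because $\lambda$ is injective on $\Gamma'$. At most two further blocks per run meet $\Gamma$. This proves the claim.

**Stretching.** For $x$ in the interior of $\mathcal C(h+\sigma)$, put $r_S=\sum_{v\in S}x_v$. Since $\sigma$ is a chain of $h+\sigma$, we have $\sum_Sr_S\le1$. For $t>0$ define
$$\Phi(x)_v=x_v\,(1+tw_S/r_S)\quad(v\in S),\qquad\Phi(x)_v=x_v\quad(v\notin A).$$

On each block, $\Phi$ preserves the ratios of the coordinates and adds $tw_S$ to their sum. It is therefore injective, with Jacobian
$$J(x)=\prod_S(1+tw_S/r_S)^{b-1}.$$
We have $\mathcal C(h+\sigma)\subseteq\mathcal C(h)$, and by the claim $\Phi$ increases the sum along any chain of $h$ by at most $tT$. Its image thus lies in $(1+tT)\mathcal C(h)$. By (1),
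$$P_h(\sigma)\cdot\inf_xJ(x)\le(1+tT)^n\le e^{ntT}.\tag{C.4}$$

Using $\log(1+z)\ge z/(1+z)$, then Cauchy–Schwarz and (C.3),
$$\log J(x)\ge(b-1)\sum_S\frac{tw_S}{r_S+tw_S}\ge\frac{(b-1)\,t\,(\sum_S\sqrt{w_S})^2}{1+4tn}\ge tX^2\Big(1-\frac1b-4tn\Big).$$
Combining this with (C.4), (C.2) and $X\le2n$ gives
$$-\log P_h(\sigma)\ge tn\Big(\varepsilon n-11kb-\frac{4n}b-16tn^2\Big).$$
Take $t=\varepsilon/(64n)$. Each of the three subtracted terms is at most $\varepsilon n/4$, so the right side is at least $\varepsilon^2n/256$. ∎

## Appendix D. Proof of Proposition 4

### D.1 Pairs of actors

Fix a positive integer $W$. For distinct actors $u,v$, let $p(u,v)$ be the probability that their positions in $l$ differ by at most $W$. Let $a(u,v)$ be the probability that $u$ immediately precedes $v$ in $y$, and put
$$\Delta_s(u,v)=a(v,u)-s\,a(u,v).$$

**Claim 1.** *There are $\gamma,\eta\in(0,1)$, depending only on $q_0$ and $W$, with these properties.*

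*(i) If $u\succ_hv$, then $\Delta_q(u,v)=0$, and $u$ precedes $v$ in $y$ with probability at least $1/(1+q_0)>1/2$.*

*(ii) If $u\,\|_h\,v$ and $p(u,v)\ge1/4$, then $\Delta_{q+\gamma}(u,v)\ge2\eta$.*

*(iii) If $q\ge\gamma$ and $p(u,v)\ge1/4$, then $\Delta_{q-\gamma}(u,v)\ge2\eta$.*

*Proof.* Condition on $l$. Swapping $u$ and $v$ when they are adjacent in $y$ changes $d(l,y)$ by one. The conditional version of $\Delta_q(u,v)$ is therefore zero if $u$ precedes $v$ in $l$. Otherwise it equals
$$(1-q^2)\Pr(v\text{ immediately precedes }u\text{ in }y\mid l).$$
In particular $\Delta_q\ge0$ for every pair. Also, transposing any two actors that are inverted relative to $l$ lowers $d(l,y)$ by at least one. These facts give (i).

Put $\omega=(1-q_0)^{W+1}\prod_{t\ge1}(1-q_0^t)>0$. If $v$ is $j\le W$ places before $u$ in $l$, then
$$\Pr(v\text{ immediately precedes }u\text{ in }y\mid l)\ge\omega q^{j-1}.\tag{D.1}$$
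To see this, insert $v$ and $u$ with $\tau=0$, the actors between them with $\tau=1$, and the $t$-th actor after $u$ with $\tau<t$. Then apply (2).

Next, if $u\,\|_h\,v$, then
$$\Pr(v\text{ immediately precedes }u\text{ in }l)\ge2^{-W-1}p(u,v).\tag{D.2}$$
This follows from a rearrangement of the kind used by Kahn and Saks (1984). Suppose $u$ is $j\le W$ places before $v$. Within the stretch from $u$ to $v$, move $u$ and all actors it outranks to the end, keeping the order within both groups. The result is a linear extension with $v$ immediately before $u$.

The original can be recovered from the pattern in which the two groups were interleaved. Each image therefore has at most $\sum_{j\le W}2^{j-1}<2^W$ preimages. If $v$ comes first, exchange the roles of $u$ and $v$, and finish by swapping the adjacent pair. This proves (D.2).

Set $\gamma=(1-q_0^2)\,\omega\,2^{-W-4}$ and $\eta=\omega\gamma^{W+1}/8$. In case (ii), (D.1) and (D.2) give $\Delta_q\ge2\gamma$, so $\Delta_{q+\gamma}\ge\gamma\ge2\eta$. In case (iii), (D.1) and the swap identity give $a(u,v)\ge\omega\gamma^W/4$, so $\Delta_{q-\gamma}\ge\gamma\,a(u,v)\ge2\eta$. ∎

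### D.2 The statistic

We choose constants in the following order.

- Put $C=4/\log(1/q_0)$, with $C=0$ if $q_0=0$.
- Put $\varepsilon_2=(1-q_0)^2\varepsilon/2$ and $\varepsilon_1=\varepsilon_2^2/(9\kappa)$.
- Choose $0<\xi\le\varepsilon/3$ with $H(\xi)\le\varepsilon^2/2048$, where $H$ is the binary entropy in nats.
- Choose an integer $R\ge1$ with $4C/R\le\xi/2$.
- Choose $0<\beta<\min\{\varepsilon_1,\ \xi/(4R),\ \varepsilon^2/3200\}$.
- Choose an integer $W\ge(5+16C)/\beta$, and take $\gamma,\eta$ from Claim 1.

Let $\hat\Delta_s$ be the empirical version of $\Delta_s$ from $N$ lists. A pair $(u,v)$ *passes at level $s$* if $u$ precedes $v$ in more than half the lists and $\hat\Delta_s(u,v)\le\eta$. A sequence $\sigma$ is *$s$-admissible* if

1. each $y_j$ is within Kendall distance $Cn$ of a list containing $\sigma$, and
2. at most $n/W$ consecutive pairs of $\sigma$ fail to pass at level $s$.

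Let $M(s)$ be the greatest length of an $s$-admissible sequence. It is non-decreasing and right-continuous in $s$.

Set $M=0$ if $G<\varepsilon_2n$ or $M(1)<\varepsilon_1n$. Otherwise set
$$M=M(s^*+\gamma),\qquad s^*=\min\{s\in[0,1]:M(s)\ge\varepsilon_1n\}.$$

### D.3 Five likely events

Write $D=D(h)$. Below, $\zeta_N$ denotes a quantity that tends to zero as $N\to\infty$, uniformly in $n$, $h$ and $q$.

**E1: $d(l_j,y_j)\le Cn$ for every $j$.**

This is certain if $q_0=0$. Otherwise (2) gives $E\,q_0^{-\tau_i/2}\le1+\sqrt{q_0}\le2$. By Markov's inequality, E1 fails with probability at most $N2^nq_0^{Cn/2}\le Ne^{-n}$.

**E2: at most $n/W$ consecutive pairs of a fixed longest chain fail at level $q$.**

By Claim 1(i) and Hoeffding's inequality, each pair fails with probability at most $\zeta_N$. So E2 fails with probability at most $W\zeta_N$.

**E3: at most $n/W$ ordered pairs are misleading.**

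Call $(u,v)$ *close* if their positions differ by at most $W$ in at least half of the $l_j$. Call it *misleading* if it is close and one of the following holds:

- $u\not\succ_hv$ and the pair passes at level $q+\gamma$;
- $q\ge\gamma$ and the pair passes at level $q-\gamma$.

Write $p=p(u,v)$. If $p\ge1/4$, Claim 1 and Hoeffding's inequality show that the pair is misleading with probability at most $\zeta_N\le4p\zeta_N$. The case $v\succ_hu$ is excluded here by the majority condition. If $p<1/4$, the Chernoff bound shows that the pair is close with probability at most
$$(4p(1-p))^{N/2}\le4p\,(3/4)^{N/2-1}\le4p\zeta_N.$$
Since $\sum_{u\ne v}p(u,v)\le2Wn$, E3 fails with probability at most $8W^2\zeta_N$.

**E4: no forbidden sequence has at most $2Cn$ inversions in every $l_j$.**

Call $\sigma=(v_1,\dots,v_m)$ *forbidden* if it has at most $\beta n$ runs and $D\le n\varphi(m/n)-\varepsilon n$. An *inversion* of $\sigma$ in $l$ is a pair of its actors that $l$ orders the other way.

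Suppose a forbidden $\sigma$ has at most $2Cn$ inversions in some $l\in\mathcal L[h]$. Delete every actor involved in at least $R$ inversions, and also the first $2R$ actors of each run. This removes at most $(4C/R+2R\beta)n\le\xi n$ actors.

The remaining sequence $\sigma'$ is contained in $l$. Otherwise some surviving pair is inverted. It must lie in two different runs, so at least $2R$ actors of $\sigma$ lie between its members. Each of these is inverted with one of the two. One member is then involved in at least $R$ inversions, which is a contradiction.

The sequence $\sigma'$ has at most $\beta n$ runs. Since $\varphi$ has slope at most $3/2$, we also have $D\le n\varphi(|\sigma'|/n)-\varepsilon n/2$. Proposition 3 therefore gives $P_h(\sigma')\le e^{-\varepsilon^2n/1024}$. There are at most $e^{H(\xi)n}$ possible deleted sets. Hence a fixed forbidden $\sigma$ has at most $2Cn$ inversions in a uniform $l$ with probability at most $e^{-\varepsilon^2n/2048}$.

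Given $l_1$, at most $2^n\cdot2^{n+2Cn}$ sequences have at most $2Cn$ inversions in it, as we see by choosing the actor set and then the inversion table. So E4 fails with probability at most
$$2^{(2+2C)n}e^{-(N-1)\varepsilon^2n/2048}.$$
This is at most $e^{-n}$ once $N$ is large in terms of $C$ and $\varepsilon$.

**E5: $D\ge\varepsilon n$ implies $G\ge\varepsilon_2n$, and $G\ge\varepsilon_2n$ implies $D\ge\varepsilon_1n$.**

By Proposition 2, this fails with probability $o(1)$ as $n\to\infty$, uniformly in $h$ and $q$.

Now fix $N=N_0$ large, and then take $n\ge W$ large. All five events hold together with probability at least $1-\varepsilon$, and we assume from here on that they do.

### D.4 Completing the proof

By E1 and E2, a longest chain of $h$ is $q$-admissible. Hence
$$M(q)\ge D.\tag{D.3}$$

Let $\sigma$ be any $s$-admissible sequence. By E1, each $l_j$ is within distance $2Cn$ of a list containing $\sigma$. So $\sigma$ has at most $2Cn$ inversions in each $l_j$.

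Consider the sum of the distances in position between consecutive actors of $\sigma$. It is at most $n$ in a list containing $\sigma$, and an adjacent swap changes it by at most four. It is therefore at most $(1+8C)n$ in each $l_j$. It follows that at most $2(1+8C)n/W$ consecutive pairs of $\sigma$ are not close.

By admissibility and E3, all but at most $(4+16C)n/W\le\beta n-1$ consecutive pairs are close, pass at level $s$, and are not misleading. We use this at two levels.

At $s=q+\gamma$, each such pair $(v_i,v_{i+1})$ satisfies $v_i\succ_hv_{i+1}$. So $\sigma$ has at most $\beta n$ runs. By E4 it is not forbidden, and therefore
$$D>n\varphi\big(M(q+\gamma)/n\big)-\varepsilon n.\tag{D.4}$$

At $s=q-\gamma$, when $q\ge\gamma$, no such pair can exist. Therefore
$$M(q-\gamma)\le\beta n<\varepsilon_1n.\tag{D.5}$$

If $G<\varepsilon_2n$, then E5 gives $D<\varepsilon n$, and $M=0$ satisfies the proposition. Otherwise E5 gives $D\ge\varepsilon_1n$. Then (D.3) and (D.5) give $q-\gamma\le s^*\le q$, where the left inequality is trivial if $q<\gamma$. Thus $M(q)\le M\le M(q+\gamma)$, and the result follows from (D.3) and (D.4).

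If $q_0=0$, the $0$-admissible sequences are exactly those contained in every list. So $M(0)$ is the depth of the intersection order, and $D\le M(0)\le M(\gamma)$. Adding further lists preserves both inequalities, and (D.4) applies. ∎

## Appendix E. Proof of Proposition 5

**Part (a).** Declare that $u\succ v$ if $u$ has been seen before $v$ and never after it. This recovers $h$ provided that, whenever $u\not\succ_hv$, some list shows $v$ before $u$.

Both actors are present in a given list with probability at least $n^{-2}$. Given the set $o$ of actors present, $v$ then precedes $u$ with probability at least $2^{-|o|}$. This is trivial if $v\succ_hu$, and otherwise follows from (D.2) for $h[o]$ with $W=|o|-1$.

By Jensen's inequality, each list succeeds with probability at least $n^{-2}2^{-\nu-2}$. Each of the fewer than $n^2$ requirements therefore fails with probability at most $n^{-3}$.

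**Part (b).** Take the order $h$ of Section 1.1 with $r=\lfloor(1/4-\varepsilon/2)n\rfloor$ and $s=\lfloor\varepsilon n\rfloor$, padded with isolated actors. Let $\sigma$ list the officers and then the clerks. The depths of $h$ and $h+\sigma$ differ by $r-1$, which is at least $(1/4-\varepsilon)n$ for large $n$.

For every $o$, the extensions of $(h+\sigma)[o]$ are those of $h[o]$ in which all officers precede all clerks. It remains to bound the probability that this fails. Draw the list using marks as in Appendix A, and put $\rho=\nu/n$. Consider four binomial counts:

- the number of officers present, with mean $\rho r$;
- the number of marks below $1/2$ in each of the two branches, each with mean $\rho(r+s/2)$;
- the number of council members present, with mean $\rho(r+s)$.

If each count is within $\rho s/4$ of its mean, then all officers have marks below $1/2$ and all clerks have marks above it. Each mean is at most $\nu$, and $\rho s/4\ge\varepsilon\nu/8$. By Bernstein's inequality, some count deviates further with probability at most $8e^{-c\nu}$. The argument for (3) now gives the result. ∎
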